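# Counting Parthood Relations with the Same Rough Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite partial order can be recovered from its rough approximations. A finite parthood relation, which need only be reflexive and antisymmetric, in general cannot. It is shown in this paper that the largest number of parthood relations on an $n$-element set with the same granular lower and upper approximations is $((1+o(1))\sqrt n/e)^n$. The same estimate holds for up-directed relations, and for the largest number of pairwise non-isomorphic $n$-element parthood spaces with isomorphic lattices of local upper approximations. Projective planes attain it. The main step is a bound on the number of cross-free perfect matchings of a bipartite graph that is sharp up to a factor $e^{o(n)}$. Earlier results on reverse-free sets of permutations leave a gap exponential in $n$.

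## 1. Introduction

In the relational theory of rough sets, a binary relation $R$ on a set $S$ supplies neighborhood granules, and subsets of $S$ are approximated by unions of these. When $R$ expresses parthood, it is natural to keep reflexivity and antisymmetry and to give up transitivity. Mani and Radeleczki [12] develop several algebraic semantics for such relations, with emphasis on those in which any two objects are parts of a common object. They prove that the lattice of local upper approximations is completely distributive exactly when $R$ is transitive. They also remark that a semantics on the power set alone does not separate closely related spaces.

For finite transitive parthood nothing is lost: the lattice is that of the down-sets, and it determines the order by Birkhoff's theorem. Without transitivity the approximations still determine the granules, but they need not determine which object generated which granule. This suggests a question. *How many different parthoods can lie behind the same approximations?*

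It is proved here that on $n$ objects the maximum is
$$\left((1+o(1))\frac{\sqrt n}{e}\right)^{n}.$$
The answer is unchanged if the relations must be up-directed and pairwise non-isomorphic. It is also the answer for non-isomorphic spaces that share only their abstract lattice of approximations. The lower bound comes from taking the lines of a projective plane as granules. Most of the work lies in showing that denser granulations, which allow many more assignments of granules to objects, lose the whole advantage to antisymmetry.

Background and earlier work are given in the next section. The problem is translated into one about matchings in the third section, and the examples of the fourth provide the lower bound. The entropy of random matchings is studied in the fifth and sixth sections. The main theorem is deduced in the seventh, and further directions are indicated in the last.

## 2. Some Background

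### 2.1 Parthood Spaces and Approximations

All sets are finite, and relations are written in prefix form.

**Definition 1.** A *parthood space* is a pair $\langle S,R\rangle$ with $R$ reflexive and antisymmetric. It is *up-directed* if
$$(\forall a,b)(\exists c)\ Rac\ \&\ Rbc. \tag{up-dir}$$
The *granule* of $a$ is $[a]=\{x: Rxa\}$, and the *granulation* is the unlabelled family $\{[a]:a\in S\}$.

The following approximations of $A\subseteq S$ are taken from [12]:
$$A^l=\bigcup\{[a]:[a]\subseteq A\},\qquad A^u=\bigcup\{[a]:[a]\cap A\ne\emptyset\}, \tag{granular}$$
$$A^\blacktriangle=\bigcup\{[a]:a\in A\},\qquad A^\triangle=\{a:[a]\cap A\neq\emptyset\}. \tag{local}$$
The images $\wp(S)^\blacktriangle$ and $\wp(S)^\triangle$ are lattices under inclusion. They are dually isomorphic through $X\mapsto\{a:[a]\not\subseteq X\}$, so it suffices to treat the first.

### 2.2 Cross-Free Matchings

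A bipartite graph with $n$ vertices on each side will be regarded as a set $G$ of *cells* $ia$, with $i$ a row and $a$ a column.

**Definition 2.** A *cross-free matching* of $G$ is a bijection $i\mapsto\sigma_i$ from rows to columns such that $i\sigma_i\in G$ for all $i$, and
$$i\sigma_j\in G\ \&\ j\sigma_i\in G\longrightarrow i=j. \tag{cf}$$
The largest number of cross-free matchings of a graph with $n$ rows and $n$ columns is denoted by $N(n)$.

Thus all matchings in this paper are perfect. In matrix language they are the fooling sets of size $n$ of an $n\times n$ zero-one matrix (see [8]).

### 2.3 Context of this Research

Directed rough sets are developed further in [11], and the lattices arising from reflexive relations are studied in [10]. Defant and Williams [4] consider pairings between the join- and meet-irreducibles of a finite lattice, and prove that semidistributive and extremal lattices have only one. The counting question above does not seem to have been raised in this literature.

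The closest quantitative work concerns *reverse-free* sets of permutations [9], in which no two members have the same two values interchanged at the same two positions. The cross-free matchings of one graph form such a set. Cibulka [2] bounds reverse-free sets by $n^{n/2}e^{O(n)}$, and his proof gives $(12e^2\sqrt n)^n$ for large $n$. He also obtains the lower bound $(\sqrt n/e)^n$ from projective planes with $n$ points, and Section 4 adapts that construction. These results place $N(n)^{1/n}/\sqrt n$ asymptotically between $1/e$ and $12e^2$. The new result is that it converges to $1/e$.

Several known ideas enter the proof. Revealing a matching in random order follows Radhakrishnan [14] and Cuckler and Kahn [3]. Reducing correlations by revealing some coordinates follows [13, 15]. The use of a spectral condition to control a quadratic form is in the spirit of [1].

### 2.4 Entropy Concepts

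Logarithms are natural, $H$ is entropy and $I$ is mutual information. For nonnegative vectors $v,r$, with $r$ positive wherever $v$ is,
$$\sum v\log(1/v)\le\sum v\log(1/r)+\sum r-\sum v. \tag{gibbs}$$
The inequality $\log s\le2(\sqrt s-1)$ gives
$$I(X;Y)\ge\sum_{x,y}\Big(\sqrt{\Pr[x,y]}-\sqrt{\Pr[x]\Pr[y]}\Big)^2. \tag{hel}$$
In particular, $I(X;Y)$ is at least the sum of $\Pr[x]\Pr[y]$ over any set of pairs that cannot occur together.

Let $Z=(Z_v)$ be a finite family of random variables and $Y$ a further variable. Let $A_t$ contain each index independently with probability $t$, independently of $Y$ and $Z$. A restriction $Z_A$ is understood to record the set $A$ as well. The following identities are standard.

**Proposition 1.** *If $F(t)=\sum_vH(Z_v\mid Y,Z_{A_t\setminus\{v\}})$, then*
$$H(Z\mid Y)=\int_0^1F(t)\,dt,\qquad -F'(t)=\sum_{v\ne w}I(Z_v;Z_w\mid Y,Z_{A_t\setminus\{v,w\}}).$$

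*Proof.* Every set function $\varphi$ satisfies
$$\frac{d}{dt}\mathbb E\varphi(A_t)=\sum_w\mathbb E\big[\varphi(A_t\cup\{w\})-\varphi(A_t\setminus\{w\})\big].$$
Apply this to $\varphi(A)=H(Z_A\mid Y)$, and then to each summand of $F$. ∎

## 3. Granulations and Matchings: Basic Results

The first part of the next proposition is also used in [12].

**Proposition 2.** *In a parthood space, $a\mapsto[a]$ is a bijection onto the join-irreducibles of $\wp(S)^\blacktriangle$, and $x\mapsto m_x=(S\setminus\{x\})^l$ is a bijection onto its meet-irreducibles. Further, $Rxa$ holds if and only if $[a]\not\subseteq m_x$.*

*Proof.*

- If $a\in[b]\subseteq[a]$, then $Rab$ and $Rba$, so $a=b$. Hence the granules are distinct and join-irreducible. There are no other join-irreducibles, as every member of the lattice is a union of granules.
- If $z\in[x]\setminus\{x\}$, then $x\notin[z]$, and so $z\in m_x$. Therefore $m_x\cup\{x\}=m_x\cup[x]$ is in the lattice. It lies in every member that properly contains $m_x$. Thus $m_x$ is meet-irreducible and determines $x$.
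- Every member $X$ is the intersection of the $m_x$ with $x\notin X$, so there are no other meet-irreducibles. The last assertion follows from the definition of $m_x$. ∎

**Theorem 1.** *For parthood spaces with $n$ elements, all of the following hold.*

1. *Two relations on $S$ have the same operator $l$ if and only if they have the same granulation. They then have the same $u$ and the same lattice $\wp(S)^\blacktriangle$.*
2. *The relations with a given granulation $\mathcal G$ correspond bijectively to the cross-free matchings of $\{(x,X):x\in X\in\mathcal G\}$.*
3. *At most $N(n)$ pairwise non-isomorphic spaces have $\wp(S)^\blacktriangle$ isomorphic to a given lattice.*

*Proof.*

1. The image of $l$ is $\wp(S)^\blacktriangle$, and its join-irreducibles are the granules. The rest follows from the definitions.
2. Put $\sigma_x=[x]$. Reflexivity says that $x\in\sigma_x$, and antisymmetry is (cf).
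3. Take the meet-irreducibles $m$ of the given lattice as rows and its join-irreducibles $j$ as columns, with $mj\in G$ when $j\not\le m$. By Proposition 2, a lattice isomorphism carries $m_x\mapsto[x]$ to a cross-free matching $\sigma$ of $G$. The space is isomorphic to the set of rows with the relation $\{(m,m'):m\sigma_{m'}\in G\}$, which depends only on $\sigma$. ∎

**Remark 1.** Any other parthood with the granulation of $R$ assigns $[\pi(x)]$ to $x$, for a permutation $\pi$ satisfying $Rx\pi(x)$. So a parthood without directed cycles, other than loops, is determined by $l$.

## 4. Illustrative Examples

### 4.1 Abstract Example

Let $S=\{1,2,3,a,b,c\}$, with granules
$$\{1,2\},\quad\{2,3\},\quad\{3,1\},\quad\{1,a\},\quad\{1,2,b\},\quad S.$$
The last three must be assigned to $a,b,c$ respectively. The first three can be assigned in two ways, giving the two orientations of a triangle. Both relations are up-directed parthoods. They are not isomorphic, because only the identity permutation preserves the granulation.

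### 4.2 Projective Planes

Let the granules be the lines of a projective plane. Every assignment of distinct incident lines to the points is cross-free, since two points lie on only one line. The resulting parthood is up-directed, since two points do lie on a line. Relations of this kind go back to Fried and Sós [7].

**Theorem 2.** *On an $n$-element set there are at least $n^{n/2}e^{-n-o(n)}$ pairwise non-isomorphic up-directed parthood relations with a common granulation.*

*Proof.* Put $k=\lceil\log_2n\rceil$ and $m=n-k-1$. Let $q$ be the least prime with $q\ge\sqrt m$. By the prime number theorem, the plane over $\mathbb F_q$ has $v=q^2+q+1=(1+o(1))n$ points.

- A doubly stochastic $v\times v$ matrix has permanent at least $v!/v^v$ [5, 6]. So the incidence graph has at least $(q+1)^ve^{-v}$ perfect matchings.
- Fix a set $S_0$ of $m$ points. The other points can be matched in at most $(q+1)^{v-m}$ ways. Hence some set of $m$ lines admits at least $(q+1)^me^{-v}\ge m^{m/2}e^{-v}$ matchings $\sigma$ with $S_0$. These lines have distinct traces on $S_0$: two with the same trace would meet $S_0$ in at most one point, and could not both be matched.
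- Choose $X_1,\dots,X_k\subseteq S_0$ separating the points of $S_0$. On $S=S_0\cup\{z_1,\dots,z_k,\top\}$, define $R_\sigma$ by
$$[x]=\sigma_x\cap S_0\quad(x\in S_0),\qquad [z_r]=X_r\cup\{z_r\},\qquad[\top]=S.$$
These are distinct up-directed parthoods with the same granulation.
- An isomorphism between two of them that fixes the $k+1$ new points preserves every $X_r$, so it is the identity. Map each member of an isomorphism class isomorphically onto one fixed member. Maps from different members must then differ on the new points. Hence the class has at most $n^{k+1}=e^{o(n)}$ members.

Since $m^{m/2}=n^{n/2}e^{-o(n)}$, the result follows. ∎

## 5. Random Matchings

Let $\sigma$ be a random cross-free matching of a fixed graph with $n$ rows, with any distribution. Rows are denoted by $i,j$, columns by $a,b$, and cells by $\alpha,\beta$. Let $x_{ia}$ be the indicator of $\sigma_i=a$, and put
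$$p_\alpha=\mathbb Ex_\alpha,\qquad q_{\alpha\beta}=\mathbb Ex_\alpha x_\beta,\qquad h=\frac1n\sum_\alpha p_\alpha\log\frac1{p_\alpha},$$
$$c_{ij}=\sum_a\sqrt{p_{ia}p_{ja}},\qquad c_{ab}=\sum_i\sqrt{p_{ia}p_{ib}},\qquad \Delta=\sum_{\alpha,\beta}\big(\sqrt{q_{\alpha\beta}}-\sqrt{p_\alpha p_\beta}\big)^2 .$$
Cells with $p_\alpha=0$ are omitted from sums involving logarithms or quotients. Note that $c_{ii}=c_{aa}=1$ and $H(\sigma)\le nh$.

**Proposition 3.** *For $i\ne j$, $c_{ij}^2\le I(\sigma_i;\sigma_j)$. Moreover,*
$$\sum_{a,b}c_{ab}^2=\sum_{i,j}c_{ij}^2\le n+\Delta,\qquad \Delta\le2n+\sum_{i\ne j}I(\sigma_i;\sigma_j), \tag{sq}$$
$$\sum_{i,j}c_{ij}\ge\frac1n\Big(\sum_\alpha\sqrt{p_\alpha}\Big)^2\ge ne^{h}. \tag{lin}$$

*Proof.* Let $i\neq j$ and $T=\{a:p_{ia}p_{ja}>0\}$. For $a,b\in T$ we have $q_{ia,jb}=0$, by injectivity if $a=b$ and by (cf) otherwise. Cauchy–Schwarz and (hel) give
$$c_{ij}^2\le\sum_{a,b\in T}p_{ia}p_{jb}\le\sum_{a,b}\big(\sqrt{q_{ia,jb}}-\sqrt{p_{ia}p_{jb}}\big)^2\le I(\sigma_i;\sigma_j).$$
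Pairs of cells within one row contribute at most $2$ to $\Delta$. Both sums of squares in (sq) equal $\sum_{i,j,a,b}\sqrt{p_{ia}p_{ib}p_{ja}p_{jb}}$. This proves (sq). For (lin), write $\sum c_{ij}=\sum_a(\sum_i\sqrt{p_{ia}})^2$, and apply Cauchy–Schwarz and then Jensen's inequality. ∎

Now reveal the rows in a uniformly random order. For $0\le k<n$, let $h_k$ be the conditional entropy of the $(k+1)$th value, given the order and the first $k$ values. Then $H(\sigma)=\sum h_k$.

Given the first $k$ rows and their values, the *remainder* $\sigma'$ is a random cross-free matching with $m=n-k$ rows. Its parameter $h$ has mean $h_k$. For $m\ge2$, symmetry of the order gives
$$h_k-h_{k+1}=\mathbb E\,\frac1{m(m-1)}\sum_{i\ne j}I(\sigma'_i;\sigma'_j)\ \ge 0. \tag{drop}$$

**Proposition 4.** *For $0\le k<n$, $h_k\le\frac12\log\frac{2n^2}{k+1}$. Consequently, for $1\le k\le n$,*
$$\sum_{s<k}h_s\le\frac k2\log n+\frac k2\log\frac{2en}{k}\le\frac k2\log n+n. \tag{crude}$$

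*Proof.* Assume $n\ge2$. Proposition 3, (drop) and convexity give $h_s-h_{s+1}\ge(e^{h_s}-1)^2/n^2$. The bound on $h_k$ is clear if $h_k\le\log2$. Otherwise $h_s-h_{s+1}\ge e^{2h_s}/(4n^2)$ for all $s<k$, and so
$$e^{-2h_{s+1}}\ge e^{-2h_s}\big(1+2(h_s-h_{s+1})\big)\ge e^{-2h_s}+\frac1{2n^2}.$$
As $e^{-2h_0}\ge n^{-2}$, the bound follows. Summing it and using $k!\ge(k/e)^k$ gives (crude). ∎

## 6. Loose Matchings

**Definition 3.** A random cross-free matching is *$K$-loose* if $n+\Delta\le Kn$.

This property is invariant under transposition of rows and columns. The aim of the section is the following result.

**Theorem 3.** *Let $K\ge1$ and $0<\varepsilon<1/K$. For all sufficiently large $n$, every $K$-loose random cross-free matching with $n$ rows satisfies*
$$H(\sigma)\le\tfrac n2\log n-n+5\varepsilon n.$$

Throughout the section $\sigma$ is $K$-loose. It may be assumed that $H(\sigma)\ge\frac n2\log n-n$. Put
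$$\lambda=2h-\log n\ \ge-2 .$$
Then $\lambda/2$ measures the excess of $h$ over its approximate value $\frac12\log n$ in a projective plane. It will be shown that bijectivity costs $1$ per row, and that (cf) costs at least a further $\lambda/2$. Terms $o(n)$ are uniform in $\sigma$ once all constants are fixed.

### 6.1 Good Cells and Types

For any nonnegative matrix $M$ indexed by cells, Minkowski's inequality gives
$$\Big(\sum M_{\alpha\beta}q_{\alpha\beta}\Big)^{1/2}\le\Big(\sum M_{\alpha\beta}p_\alpha p_\beta\Big)^{1/2}+\big(Kn\max M\big)^{1/2}. \tag{decor}$$

By (sq) and Cauchy–Schwarz, $\sum c_{ij}\le\sqrt K\,n^{3/2}$. Choose a cell $\alpha$ with probability $p_\alpha/n$, and let $\xi=-\log(p_\alpha\sqrt n)$. Then $\mathbb E\xi=\lambda/2\ge-1$, and (lin) gives $\mathbb Ee^{\xi/2}=n^{-5/4}\sum\sqrt{p_\alpha}\le K$. Since $\max(\xi,0)\le e^{\xi/2}$, it follows that $\lambda\le2K$ and $\mathbb E|\xi|\le3K$. Therefore
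$$\sum\{p_\alpha:|\log(p_\alpha\sqrt n)|>s\}\le3Kn/s\qquad(s>0). \tag{tail}$$
In particular the *heavy* cells, those with $p_\alpha>n^{-1/4}$, have total $p$-mass at most $12Kn/\log n$.

Fix $B>1$ so large that $\delta=6K/\log B+5K/B$ satisfies $\delta+\sqrt{8K\delta}\le\varepsilon$, and assume $n>B^4$. Two constants $0<\eta'<\eta\le1$ will be chosen later.

**Definition 4.**

- A row $i$ is *tame* if $\sum_jc_{ij}^2\le B$. Tame columns are defined likewise.
- A cell $\alpha$ is *good* if its row and column are tame and $1/B\le p_\alpha\sqrt n\le B$.
- A quadruple $(i,j,a,b)$ is *admissible* if $a\ne b$, the cells $ia,ib,ja,jb$ are good, and $c_{ij}\le B^2/\sqrt n$. The last condition forces $i\ne j$.
- The *conflict matrix* has $C_{ia,jb}=1$ if $(i,j,a,b)$ is admissible and $c_{ab}\le\eta'$. Its other entries are $0$. Put $g=\frac1n\sum C_{\alpha\beta}p_\alpha p_\beta$.

By (sq) and (tail), the cells that are not good have $p$-mass at most $(3K/\log B+2K/B)n$. The matrix $C$ is symmetric. By (cf), $C_{\alpha\beta}=1$ implies $q_{\alpha\beta}=0$, so $g\le\Delta/n\le K$.

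**Definition 5.** Two distinct tame columns $a,b$ are *close* if $c_{ab}>\eta$. Close rows are defined likewise. The *column type* and *row type* of a cell are
$$V(ia)=\{b\text{ close to }a:\ p_{ib}>0\},\qquad U(ia)=\{j\text{ close to }i:\ p_{ja}>0\}.$$
Let $V_a$ be the column type of the cell of $\sigma$ in column $a$, and $U_i$ the row type of its cell in row $i$. Put $V=(V_a)$, $U=(U_i)$, $Y=(U,V)$ and
$$\tau=\frac1n\Big(\sum_aH(V_a)-H(V)\Big)\ge0.$$

Each $U_i$ and $V_a$ takes at most $L=2^{B/\eta^2}$ values. For $\alpha=ia$, write
$$\mu_\alpha=\Pr[U_i=U(\alpha)],\qquad\nu_\alpha=\Pr[V_a=V(\alpha)].$$
The quantities $g$ and $\tau$ of the transposed matching are denoted by $g^*$ and $\tau^*$. Thus $n\tau^*=\sum_iH(U_i)-H(U)$.

### 6.2 The Cost of Excess Density

**Proposition 5.** *If $\sum\{c_{ab}^2:\eta'<c_{ab}\le\eta\}\le\varepsilon n$, then $4\tau+g\ge\lambda-2\varepsilon$.*

*Proof.* Put $D(t)=\frac1n\sum_aI(V_a;V_{A_t\setminus\{a\}})$. Then $D(0)=0$, and Proposition 1 gives
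$$\tau=\int_0^1D(t)\,dt,\qquad nD'(t)=\sum_{a\ne b}I(V_a;V_b\mid V_{A_t\setminus\{a,b\}}).$$
Fix $t$, and define a random matrix $\hat p$, vanishing where $p$ does, by
$$\hat p_{ia}=\frac{p_{ia}}{\nu_{ia}}\Pr\big[V_a=V(ia)\mid V_{A_t\setminus\{a\}}\big].$$
Its entries of a given type in column $a$ add up to the conditional probability of that type. Hence its columns sum to $1$, $\mathbb E\hat p=p$, and $\mathbb E\sum\hat p\log(1/\hat p)=n(h-D(t))$.

**Random triples.** Let $\tilde p$ be an independent copy of $\hat p$, and put $w_{iaj}=\hat p_{ia}\tilde p_{ja}$. Given these matrices, choose $(i,a,j)$ with probability $w_{iaj}/n$. Its unconditional probability is $p_{ia}p_{ja}/n$. For $\zeta=-\log(nw_{iaj})$,
$$\mathbb E\zeta=\lambda-2D(t),\qquad \mathbb Ee^{\zeta/2}=n^{-3/2}\sum\mathbb E\sqrt{w_{iaj}}\le n^{-3/2}\sum c_{ij}\le K.$$

Call the triple *regular* if $ia$ and $ja$ are good and $c_{ij}\le B^2/\sqrt n$. If $c_{ij}>B^2/\sqrt n$, then the sum of $p_{ia}p_{ja}$ over columns with both cells good is at most $Bc_{ij}/\sqrt n\le c_{ij}^2/B$. So the triple is irregular with probability at most
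$$2(3K/\log B+2K/B)+K/B=\delta.$$
As $\max(\zeta,0)^2\le8e^{\zeta/2}$, irregular triples contribute at most $\sqrt{8K\delta}$ to $\mathbb E\zeta$.

**Regular triples.** Let $W_{ij}$ be the sum of $w_{iaj}$ over those $a$ for which $(i,a,j)$ is regular. On regular triples write
$$\zeta=\log\frac1{nW_{ij}}+\log\frac{W_{ij}}{w_{iaj}}.$$
By $\log s\le s-1$, the first term contributes at most $\frac1n\mathbb E\sum_{i,j}(1/n-W_{ij})\le\delta$. For the second, $\log(1+s)\le\sqrt s$ gives
$$w_{iaj}\log\frac{W_{ij}}{w_{iaj}}\le\sum_bw_{iaj}\log\Big(1+\frac{w_{ibj}}{w_{iaj}}\Big)\le\sum_b\sqrt{w_{iaj}w_{ibj}},$$
where $b$ ranges over the columns with $(i,j,a,b)$ admissible. Put $s_{iab}=\mathbb E\sqrt{\hat p_{ia}\hat p_{ib}}$, so that $s_{iab}\le\sqrt{p_{ia}p_{ib}}$. Independence of the two copies yields
$$\lambda-2D(t)\le\varepsilon+\frac1n\sum_{(i,j,a,b)\text{ admissible}}s_{iab}\,s_{jab}. \tag{pack}$$

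**The three ranges of $c_{ab}$.** The sum in (pack) splits as follows.

- Terms with $c_{ab}\le\eta'$ total at most $gn$, because $s_{iab}s_{jab}\le\frac12(p_{ia}p_{jb}+p_{ib}p_{ja})$.
- Terms with $\eta'<c_{ab}\le\eta$ total at most $\varepsilon n$, because $\sum_is_{iab}\le c_{ab}$.
- In the remaining terms $a$ and $b$ are close.

For close $a,b$, put
$$Q_{ab}=\sum_{i:\,p_{ib}>0}\hat p_{ia}=\Pr[b\in V_a\mid V_{A_t\setminus\{a\}}],$$
and let $\mathcal B=V_{A_t\setminus\{a,b\}}$. By (cf), the events $b\in V_a$ and $a\in V_b$ cannot both occur. Apply Cauchy–Schwarz over $i$, then conditionally on $\mathcal B$, and finally use (hel):
$$\Big(\sum_is_{iab}\Big)^2\le\Big(\mathbb E\sqrt{Q_{ab}Q_{ba}}\Big)^2\le\mathbb E\big(\Pr[b\in V_a\mid\mathcal B]\Pr[a\in V_b\mid\mathcal B]\big)\le I(V_a;V_b\mid\mathcal B).$$
So the remaining terms total at most $nD'(t)$.

It follows that $D'+2D\ge\kappa$, where $\kappa=\lambda-g-2\varepsilon$. If $\kappa\le0$ there is nothing to prove. Otherwise $D(t)\ge\frac\kappa2(1-e^{-2t})$, and so $\tau\ge\frac\kappa4(1+e^{-2})\ge\frac\kappa4$. ∎

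### 6.3 Conditioning on Types

Row types and column types give almost additive information about individual values of $\sigma$.

**Proposition 6.** $\displaystyle\sum_iH(\sigma_i\mid Y)\le nh-\sum_iH(U_i)-\sum_aH(V_a)+o(n)$.

*Proof.* Let $\theta=1/\log n$. Put $r_\alpha=p_\alpha$ for heavy cells. For the other cells $\alpha=ia$, put
$$r_\alpha=p_\alpha\,\frac{\mathbf 1[U_i=U(\alpha)]\ \mathbf 1[V_a=V(\alpha)]}{(\mu_\alpha+\theta)(\nu_\alpha+\theta)}.$$
The vector $r$ is a function of $Y$, and is positive wherever $\mathbb E[x\mid Y]$ is. By (gibbs),
$$\sum_iH(\sigma_i\mid Y)\le nh+\sum_{\alpha\text{ not heavy}}p_\alpha\log\big((\mu_\alpha+\theta)(\nu_\alpha+\theta)\big)+\mathbb E\sum_\alpha r_\alpha-n.$$

- Including the heavy cells in the logarithmic sum changes it by $O(n\log\log n/\log n)$. Further,
$$\sum_\alpha p_\alpha\log(\mu_\alpha+\theta)\le\sum_\alpha p_\alpha\log\mu_\alpha+\theta\sum_\alpha\frac{p_\alpha}{\mu_\alpha}\le-\sum_iH(U_i)+\theta Ln.$$
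The same holds for $\nu$ and $V$.
- In $r_{ia}$, the first indicator is a sum of variables $x_\beta$ in row $i$, and the second is a sum of variables $x_{\beta'}$ in column $a$. So the sum of $r_\alpha$ over non-heavy cells has the form $\sum M_{\beta\beta'}x_\beta x_{\beta'}$. The pair $(\beta,\beta')$ determines $ia$, whence $0\le M_{\beta\beta'}\le n^{-1/4}\theta^{-2}=o(1)$. Also $\sum M_{\beta\beta'}p_\beta p_{\beta'}$ is at most the $p$-mass of the non-heavy cells. By (decor), $\mathbb E\sum_\alpha r_\alpha\le n+o(n)$.

Together these prove the proposition. ∎

### 6.4 Persistence of Conflicts

It remains to show that the conflicts recorded in $C$ keep their weight when the types and a large part of the matching are revealed. This rests on the scarcity of short closed walks in $C$.

**Proposition 7.** *There are at most $Bn^{3/2}$ good cells. The matrix $\Gamma=C/(B^4\sqrt n)$ has row sums at most $1$, and all entries of $\sqrt n\,\Gamma^4$ are at most $\eta'$.*

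*Proof.* Let $d_{ab}$ be the number of rows $i$ with $ia$ and $ib$ good, and define $d_{ij}$ likewise. Then $d_{ab}\le B\sqrt n\,c_{ab}$ and $d_{ij}\le B\sqrt n\,c_{ij}$. In particular, a column has at most $B\sqrt n$ good cells. For a given cell $ia$, a cell $jb$ with $C_{ia,jb}=1$ has at most $B\sqrt n$ choices of $j$, and then at most $B^3$ choices of $b$. This proves the first two claims.

Fix a good cell $\alpha=ia$ and a column $a'$, and consider walks $ia,\ jb,\ i'a'$ in $C$. Both $ja$ and $ja'$ must be good, so there are at most $B^3d_{aa'}$ choices of $jb$. Each leaves at most $d_{ba'}\le B\eta'\sqrt n$ choices of $i'$. As $a$ is tame,
$$(C^4)_{\alpha\alpha}=\sum_\beta\big((C^2)_{\alpha\beta}\big)^2\le B\eta'\sqrt n\sum_{a'}(B^3d_{aa'})^2\le B^{10}\eta'n^{3/2}.$$
The matrix $C^4$ is positive semidefinite, so its largest entry occurs on the diagonal. The last claim follows. ∎

**Proposition 8.** *For every $\eta$ there is $\eta'\in(0,\eta)$, depending only on $K,\varepsilon,B,\eta$, such that for all sufficiently large $n$*
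$$H(\sigma\mid Y)\le\sum_iH(\sigma_i\mid Y)-n\Big(1+\frac g2-3\varepsilon\Big).$$

*Proof.* Let $F(t)=\sum_iH(\sigma_i\mid Y,\sigma_{A_t\setminus\{i\}})$, and fix $0\le t\le1-\varepsilon$. All estimates below are uniform in such $t$. Put
$$z_{ia}=\frac{x_{ia}\mathbf 1[i\notin A_t]}{1-t},\qquad y=\mathbb E[z\mid Y,\sigma_{A_t}].$$
Then $\mathbb Ey=p$ and $0\le y_\alpha\le1/\varepsilon$. Every column sum of $y$ is $0$ or $1/(1-t)$.

The law of $A_t\setminus\{i,j\}$ is that of $A_t$ conditioned on $i,j\notin A_t$. Two cells in the same column cannot both be used, and neither can two cells joined in $C$. So Proposition 1 and (hel) give
$$\begin{aligned}-F'(t)&\ge\mathbb E\sum_a\sum_{i\ne j}y_{ia}y_{ja}+\mathbb E\sum C_{\alpha\beta}y_\alpha y_\beta\\&=\frac n{1-t}-\mathbb E\sum y_\alpha^2+\mathbb E\sum C_{\alpha\beta}y_\alpha y_\beta.\end{aligned} \tag{slope}$$

**Large values of $y$ carry little mass.** Since $F$ is nonincreasing and $F(0)\le nh$, we have $H(\sigma\mid Y)\le tnh+(1-t)F(t)$. Hence
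$$(1-t)(nh-F(t))\le nh-H(\sigma)+H(Y)\le n(K+1+2\log L).$$
From the definition of $y$,
$$\mathbb E\sum y_\alpha\log\frac{y_\alpha}{p_\alpha}=nh-F(t)+n\log\frac1{1-t}.$$
Each summand on the left is at least $-p_\alpha$. So there is $K_1$, depending only on $K,\varepsilon,B,\eta$ and not on $\eta'$, with
$$\mathbb E\sum\{y_\alpha:y_\alpha>sp_\alpha\}\le\frac{K_1n}{\log s}\qquad(s>1). \tag{ui}$$
If $y_\alpha>n^{-1/8}$, then $\alpha$ is heavy or $y_\alpha>n^{1/8}p_\alpha$. Therefore
$$\mathbb E\sum y_\alpha^2\le n^{7/8}+\frac{(12K+8K_1)n}{\varepsilon\log n}=o(n).$$

**Two applications of $\Gamma$ suppress fluctuations.** Restrict all vectors to the good cells. Take norms and inner products with respect to the measure giving each good cell weight $n^{-3/2}$. By Proposition 7 the total weight is at most $B$, and the symmetric nonnegative matrix $\Gamma$ is a contraction in the $1$-, $2$- and $\infty$-norms.

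Put $P=\sqrt n\,p$, $X=\sqrt n\,y$ and $M=\sqrt n\,\Gamma^4$. Then $0\le P\le B$ and $\|P\|_1\le1$, so
$$\frac1n\sum M_{\alpha\beta}p_\alpha p_\beta=\|\Gamma^2P\|_2^2\le\|P\|_2^2\le B.$$
For $\alpha\ne\beta$ we have $\mathbb Ez_\alpha z_\beta=q_{\alpha\beta}$, while $\mathbb Ez_\alpha^2\le p_\alpha/\varepsilon$. Conditional Jensen, (decor) and $\max M\le\eta'$ now give
$$\mathbb E\|\Gamma^2(X-P)\|_2^2\le\frac1n\sum M_{\alpha\beta}\big(\mathbb Ez_\alpha z_\beta-p_\alpha p_\beta\big)\le2\sqrt{BK\eta'}+K\eta'+\frac{\eta'}\varepsilon.$$
Denote the right side by $\rho^2$, with $\rho>0$. It tends to $0$ with $\eta'$.

**One application suffices.** For $s>1$ let $X_s=\min(X,sP)$, taken entrywise. By (ui), $\mathbb E\|X-X_s\|_1\le K_1/\log s$. Since $|X_s-P|\le sP$, $P-X_s\le B$ and $X-X_s\ge0$,
$$\begin{aligned}\|\Gamma(X_s-P)\|_2^2&=\langle X_s-P,\Gamma^2(X-P)\rangle+\langle P-X_s,\Gamma^2(X-X_s)\rangle\\&\le s\sqrt B\,\|\Gamma^2(X-P)\|_2+B\|X-X_s\|_1.\end{aligned}$$
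Consequently
$$\mathbb E\|\Gamma(X-P)\|_1\le\sqrt B\Big(s\rho\sqrt B+\frac{BK_1}{\log s}\Big)^{1/2}+\frac{K_1}{\log s}.$$
For small $\eta'$, take $s=\rho^{-1/2}$ and call the resulting bound $\omega$. It does not depend on $n,t$ or $\sigma$, and it tends to $0$ with $\eta'$.

**The conflicts persist.** For any $s>1$,
$$\langle X,\Gamma X\rangle\ge\langle X_s,\Gamma X\rangle\ge\langle X,\Gamma P\rangle-B\|X-X_s\|_1-sB\|\Gamma(X-P)\|_1.$$
Take expectations, this time with $s=\omega^{-1/2}$. If $\eta'$ is small enough, the result is $\mathbb E\langle X,\Gamma X\rangle\ge\langle P,\Gamma P\rangle-\varepsilon/B^4$. Multiplication by $B^4n$ gives
$$\mathbb E\sum C_{\alpha\beta}y_\alpha y_\beta\ge(g-\varepsilon)n.$$

For large $n$, (slope) now yields $-F'(t)\ge n\big(\frac1{1-t}+g-2\varepsilon\big)$ on $[0,1-\varepsilon]$. Also $-F'\ge0$ on $[0,1]$. Integrating by parts,
$$F(0)-H(\sigma\mid Y)=\int_0^1(1-t)(-F'(t))\,dt\ge n\Big(1-\varepsilon+\frac{1-\varepsilon^2}2(g-2\varepsilon)\Big).$$
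Since $g\le K<1/\varepsilon$, this is at least $n(1+g/2-3\varepsilon)$. ∎

### 6.5 Proof of Theorem 3

Put $\eta_0=1$, and let $\eta_{r+1}$ be the value of $\eta'$ that Proposition 8 supplies for $\eta=\eta_r$. By (sq), the numbers $c_{ab}^2$ and $c_{ij}^2$ have total at most $2Kn$. So for some $r<\lceil2K/\varepsilon\rceil$, those with $c\in(\eta_{r+1},\eta_r]$ have total at most $\varepsilon n$.

Take $\eta=\eta_r$ and $\eta'=\eta_{r+1}$. Only finitely many pairs of constants can arise, so a single lower bound on $n$ serves for all of them.

Combine $H(\sigma)\le H(U)+H(V)+H(\sigma\mid Y)$ with Propositions 6 and 8. For large $n$ this gives
$$H(\sigma)/n\le h-1-\tau-\tau^*-g/2+4\varepsilon.$$
The transposed matching gives the same inequality with $g^*$ in place of $g$. Average the two, and apply Proposition 5 to both matchings:
$$\frac{H(\sigma)}n\le h-1-\frac{4\tau+g}4-\frac{4\tau^*+g^*}4+4\varepsilon\le h-1-\frac\lambda2+5\varepsilon.$$
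As $h-\lambda/2=\frac12\log n$, the theorem follows. ∎

## 7. The Number of Parthoods

**Theorem 4.** *As $n\to\infty$, each of the following equals $\big((1+o(1))\sqrt n/e\big)^n$:*

1. *the largest number $N(n)$ of cross-free perfect matchings of a bipartite graph with $n$ vertices on each side;*
2. *the largest number of parthood relations on an $n$-element set with the same approximations $l$ and $u$;*
3. *the largest number of pairwise non-isomorphic $n$-element parthood spaces with isomorphic lattices $\wp(S)^\blacktriangle$, or equivalently with isomorphic lattices $\wp(S)^\triangle$.*

*The estimates in 2 and 3 remain true for up-directed relations, and that in 2 remains true if the relations are counted up to isomorphism.*

*Proof.* By Theorem 1, all these quantities are at most $N(n)$. By Theorems 1 and 2, they are all at least $n^{n/2}e^{-n-o(n)}$. It remains to bound $N(n)$ from above.

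Let $\sigma$ be uniform on the cross-free matchings of an extremal graph, so that $H(\sigma)=\log N(n)$. It may be assumed that $H(\sigma)\ge\frac n2\log n-n$. Fix $0<\gamma<1/4$, put $r=\lfloor\gamma n\rfloor$, and let $n$ be large.

- For $k\le n/2$, monotonicity of $h_k$ and (crude) give
$$(n-k)h_k\ge H(\sigma)-\sum_{s<k}h_s\ge\frac{n-k}2\log n-2n.$$
Hence $h_{2r}\ge\frac12\log n-4$.
- Proposition 4 gives $h_r\le\frac12\log n+\frac12\log(2/\gamma)$. So some $k$ with $r\le k<2r$ satisfies $h_k-h_{k+1}\le K_0/n$, where $K_0$ depends only on $\gamma$.
- Let $\sigma'$ be the remainder after $k$ rows, and put $m=n-k$. By (drop) and (sq), its parameter $\Delta$ has mean at most $(2+K_0)m$. By Markov's inequality, $\sigma'$ is $K$-loose with probability at least $1-\gamma$, where $K=1+(2+K_0)/\gamma$.
- When $\sigma'$ is $K$-loose, Theorem 3 with a sufficiently small $\varepsilon$ gives $H(\sigma')\le\frac m2\log m-m+\gamma m$. In every case, (crude) gives $H(\sigma')\le\frac m2\log m+m$.

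Using (crude) for the first $k\le2\gamma n$ rows,
$$\begin{aligned}H(\sigma)&=\sum_{s<k}h_s+\mathbb EH(\sigma')\\&\le\frac k2\log n+\gamma n\log\frac e\gamma+\frac m2\log m-m+3\gamma m\\&\le\frac n2\log n-n+\gamma\Big(5+\log\frac e\gamma\Big)n.\end{aligned}$$
Since $\gamma$ can be arbitrarily small, $\log N(n)\le\frac n2\log n-n+o(n)$. ∎

**Remark 2.** Suppose that an observer knows the lower and upper approximations of every subset of $S$. Then $\frac n2\log_2n-n\log_2e+o(n)$ further bits always suffice to specify the parthood, and that many are needed in the worst case. The algebras of approximations in [12, Section 5] are built from $l$, $u$ and set operations, so they supply none of these bits. The groupoids of [12] supply all of them, since $Rab$ holds exactly when $ab=b$.

## 8. Further Directions and Remarks

In this paper

- the parthoods that share given approximations are identified with cross-free matchings,
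- the largest number of such matchings is determined up to a factor $e^{o(n)}$, and
- the same number is shown to measure the failure of Birkhoff's reconstruction for finite, possibly non-transitive parthood.

Three questions remain open here. First, the iterated choice of constants in Section 6.5 gives no useful rate for the error term, and its true order is not determined. Second, it is not shown that every nearly extremal granulation must resemble a projective plane. Third, the theorem does not settle the constant for arbitrary reverse-free sets. Such a set need only avoid one diagonal of each rectangle, while the proof uses the fact that antisymmetry forbids both.
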